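# Tight Axiomatic Separations of Electoral Control Types, with Applications to Llull, Copeland, and Schulze

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 44 standard types of electoral control form 322 compatible pairs. A pair separates under a voting rule if its two decision problems differ. Chavrimootoo et al. proved that 172 pairs separate under every rule, and their axiomatic conditions reach at most 190 pairs. We prove that at least 306 pairs separate under every rule over linear orders that is anonymous, neutral, positively responsive, and always elects someone. The number 306 is best possible. We also determine exactly which separations are forced by six other sets of axioms. For example, Condorcet consistency alone forces 244. Finally, we settle the three containment questions that Chavrimootoo et al. left open for Llull elections. One of our two counterexamples also applies to every Copeland$^\alpha$ rule and to Schulze.

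## 1 Introduction

In electoral control, a chair tries to affect the outcome of an election by adding, deleting, or partitioning candidates or voters. Bartholdi, Tovey, and Trick [2] introduced the constructive version, in which the chair wants a given candidate to win. Hemaspaandra, Hemaspaandra, and Rothe [9] introduced the destructive version. This line of work produced 44 standard control types, and 322 pairs of them have the same input format.

Different definitions need not give different problems. Hemaspaandra, Hemaspaandra, and Menton [8] found seven pairs that coincide, or *collapse*, under every voting rule. Carleton et al. [4] showed that there are no other such pairs, and they classified all pairs under plurality, veto, and approval.

The work closest to ours is that of Chavrimootoo et al. [5], who derive separations from axioms. Their universal separation theorem says that a constructive type never collapses with a destructive one, which covers 172 pairs. Their further axiomatic theorems treat 18 more pairs, all about adding or deleting. The remaining 132 pairs consist of two partition types with the same goal. Their separations of those pairs come from computer searches for individual rules, and they list conditions for collapses among the partition types as an open direction.

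The number 172 cannot be raised without some hypothesis on the rule. We show that mild hypotheses raise it a long way (Theorem 1), and that each of our bounds is exact (Theorem 2). The strongest bound uses the axioms of May [10], read for any number of candidates. They force 306 of the 315 separations that are possible at all, including 116 of the 132 pairs just mentioned. This case covers Borda and Black. Another set of axioms gives 305 separations for maximin, Kemeny, and Schulze. Table 1 lists all the cases. No proof relies on a computer search.

Chavrimootoo et al. also leave three pairs unclassified under Llull. In the appendix we prove that all three are incomparable (Theorems 3 and 4).

## 2 Preliminaries

We use the model of [4,5,8].

### 2.1 Elections and Control Types

An election $(C,V)$ consists of a finite candidate set and a finite, possibly empty, multiset of linear orders over it. We write $abc$ for the vote $a>b>c$. A voting rule $\mathcal E$ assigns to each election a winner set $\mathcal E(C,V)\subseteq C$. Since $V$ is a multiset, all rules are anonymous. In an election on a subset of $C$, the votes are restricted to that subset.

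The margin $m(x,y)$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. We say that $x$ *beats* $y$ if $m(x,y)>0$. We say that $x$ *dominates* $y$ if $V\ne\emptyset$ and every vote ranks $x$ above $y$. A *Condorcet winner* beats every other candidate. A *majority winner* is ranked first in more than half of the votes.

A control type specifies a goal, an action, and a winner model. The goal is that a distinguished candidate $p$ wins (CC) or does not win (DC). To win means to be a winner (NUW) or the unique winner (UW). The actions fall into five groups.

1. Add any number of candidates from a given set (UAC).
2. Add at most $k$ candidates from a given set (AC).
3. Add at most $k$ votes from a given collection (AV).
4. Delete at most $k$ candidates other than $p$ (DC), or at most $k$ votes (DV).
5. Partition the election into two possibly empty parts, in one of three ways.
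   - PV: Split $V$ into $(V_1,V_2)$. The finalists are the survivors of $(C,V_1)$ and $(C,V_2)$.
   - RPC: Split $C$ into $(C_1,C_2)$. The finalists are the survivors of $(C_1,V)$ and $(C_2,V)$.
   - PC: Split $C$ into $(C_1,C_2)$. The finalists are the survivors of $(C_1,V)$ and all of $C_2$.

Under ties-promote (TP), all winners of a subelection survive. Under ties-eliminate (TE), only a unique winner survives. The final uses all of $V$.

### 2.2 Separations, Collapses, and Axioms

Under a fixed rule, we identify each type with its set of Yes-instances. Two types are *compatible* if they lie in the same group. The groups have 4, 4, 4, 8, and 24 types, which gives 322 compatible pairs. A compatible pair *collapses* if its two sets are equal and *separates* otherwise. It is *incomparable* if neither set contains the other.

A constructive UW type is contained in its NUW version, and a destructive NUW type is contained in its UW version. We use these containments without comment. We also use two earlier results.

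**Fact 1 ([5, Theorem 1]).** *Under every rule, each constructive type separates from each compatible destructive type.*

**Fact 2 ([8]).** *Under every rule, DC-PC-TP-NUW = DC-RPC-TP-NUW.*

To *raise* a candidate is to move it up in one or more votes, leaving the relative order of the others unchanged. We consider the following axioms.

- *Regular*: The rule is neutral, meaning that it commutes with every renaming of candidates, and it elects someone whenever $C\ne\emptyset$.
- *Monotonic*: A winner who is raised remains a winner.
- *Positively responsive*: A winner who is raised becomes the unique winner (see [1,10]).
- *Majority criterion*: A majority winner is the unique winner.
- *Condorcet-consistent*: A Condorcet winner is the unique winner.
- *Paretian*: A dominated candidate is never a winner.
- *Cycle-breaking*: Some election on three candidates $a,b,c$, in which $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$, has a unique winner.

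For regular rules, cycle-breaking follows from Tideman's resolvability [13], which requires that a tie can be broken by adding one vote. To see this, apply resolvability to two copies of $\{abc,bca,cab\}$.

## 3 Forced Separations and Their Optimality

A pair is *forced* by a set of axioms if it separates under every rule satisfying them. This section determines the forced pairs for each row of Table 1. A *rule of row $i$* is one that satisfies the axioms of that row.

**Table 1.** Numbers of forced separations among the 322 compatible pairs.

| Row | Axioms | Forced | Exempt |
|---|---|---|---|
| 0 | none | 172 | 150 |
| 1 | Condorcet-consistent | **244** | 78 |
| 2 | regular | **259** | 63 |
| 3 | regular, monotonic, majority criterion | **274** | 48 |
| 4 | regular, monotonic, Condorcet-consistent | **297** | 25 |
| 5 | regular, Paretian, Condorcet-consistent | **302** | 20 |
| 6 | regular, Paretian, Condorcet-consistent, cycle-breaking | **305** | 17 |
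| 7 | regular, positively responsive | **306** | 16 |

A pair is *exempt* in a row if its two types lie together in one of that row's blocks, which we now list. The symbol XC stands for both PC and RPC, and ∗ stands for both values of a field. Blocks may overlap. The numbers in parentheses count newly exempt pairs.

- **Row 7.** The two types DC-XC-TP-NUW (1), and the other six DC-XC types (15).
- **Row 6.** The blocks of row 7, and {DC-PV-TE-∗} (1).
- **Row 5.** The blocks of row 6, and {CC-XC-TE-UW}, {CC-XC-TE-NUW}, and {CC-XC-TP-UW} (3).
- **Row 4.** The blocks of row 5, and {CC-XC-∗-NUW} (5).
- **Row 3.** The blocks of row 4, and:
  - {CC-PV-TP-NUW, CC-XC-TP-NUW, CC-PC-TE-NUW} (3);
  - the nine destructive partition types that are not TP-NUW types (20).
- **Row 2.** The blocks of row 3, and:
  - {CC-PV-TP-NUW, CC-XC-∗-NUW} (1);
  - {CC-PV-TE-∗, CC-PV-TP-UW, CC-XC-TP-UW} (9);
  - the three destructive TP-NUW types (2);
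  - {CC-DC-NUW, CC-DV-NUW}, {DC-DC-UW, DC-DV-UW}, and {DC-DC-NUW, DC-DV-NUW} (3).

In **row 0**, a compatible pair is exempt if its types have the same goal. In **row 1**, they must in addition both act on voters or both act on candidates.

We will prove that in each row the forced pairs are exactly the nonexempt ones.

### 3.1 Separations

Unless stated otherwise, the candidate set in this subsection is $\{a,b,c\}$. We then write $\mathcal E(V)$ for the winner set and $(V,x)$ for the instance with distinguished candidate $x$. Let
$$S=\{abc,bac\},\qquad T=\{abc,cab\}.$$

Under a regular rule, if some renaming preserves an election and sends $x$ to $y$, then $x$ wins exactly when $y$ does. We refer to this as *symmetry*. In particular, everyone wins when there are no votes.

The first lemma adapts the exchange argument behind May's theorem [10].

**Lemma 1.** *Let $\mathcal E$ be regular and positively responsive.*

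1. *Let $(C,V_0\cup V_1)$ be any election in which exchanging $x$ and $y$ preserves $V_0$, and $x$ dominates $y$ in $V_1$. Then $y$ is not a winner.*
2. *$\mathcal E$ is monotonic, Paretian, and cycle-breaking, and it is majority rule on two candidates.*
3. *$\mathcal E(T)=\{a\}$.*

*Proof.* (1) Suppose $y$ wins. In each vote of $V_1$, move $y$ up, if necessary, to the position just below $x$. In the resulting election $y$ still wins. Now move $y$ past $x$ in those votes, so that $y$ becomes the unique winner. This last step has the same effect as exchanging the names $x$ and $y$. So $x$ was the unique winner before it, a contradiction.

(2) Monotonicity is immediate. Part 1 with $V_0=\emptyset$ gives the Pareto property. On two candidates, apply part 1 with $V_0$ consisting of as many pairs of opposite votes as possible.

For cycle-breaking, take three copies of $\{abc,bca,cab\}$, where everyone wins. Changing one $cab$ to $acb$ preserves the majority cycle and makes $a$ the unique winner.

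(3) Candidate $b$ is dominated. If $c$ won $T$, it would uniquely win $\{acb,cab\}$, contrary to symmetry. ∎

It follows that every rule of rows 3–7 is majority rule on two candidates, with both candidates winning a tie. Every such rule uniquely elects a candidate who is first in all votes of a nonempty collection. Every such rule also satisfies
$$\mathcal E(S)=\{a,b\},\quad\text{or else}\quad c\in\mathcal E(S)\text{ and }a,b\in\mathcal E(T).\tag{1}$$

To prove (1), note that the first alternative holds by symmetry if $c\notin\mathcal E(S)$. If $c\in\mathcal E(S)$, the rule is not Paretian, so it belongs to row 3 or 4 and is monotonic. Then $c$ wins both $\{cab,bca\}$ and $\{acb,bac\}$. These are renamed copies of $T$ in which $c$ plays the roles of $a$ and $b$, respectively.

Part 1 of the next lemma is a two-candidate version of the separations in Theorems 5 and 6 of [5].

**Lemma 2.**

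1. *In rows 1 and 3–7, each candidate-deletion type separates from each voter-deletion type with the same goal.*
2. *In rows 3–7, each constructive UW partition type separates from each constructive NUW partition type.*

*Proof.* Use the candidate set $\{a,b\}$.

(1) With votes $\{ab,ab\}$ and $k=1$, candidate $b$ becomes the unique winner if $a$ is deleted, but cannot win by deleting votes. With votes $\{ab,ab,ba\}$ and $k=2$, deleting votes can make $a$ lose, but deleting candidates leaves $a$ the unique winner.

(2) With votes $\{ab,ba\}$, every final is empty or is the tied election on $\{a,b\}$. A partition into singletons produces the latter. ∎

We next compare the voter-partition types with one another.

**Lemma 3.**

1. *In rows 3–7, CC-PV-TE-UW $\not\subseteq$ CC-PV-TP-UW.*
2. *In rows 4–7, DC-PV-TE-NUW $\not\subseteq$ DC-PV-TP-UW.*
3. *In row 7, DC-PV-TE-UW $\not\subseteq$ DC-PV-TE-NUW.*

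*Proof.* (1) Let $U=\{abc,bac,cab\}$. Here $a$ is the Condorcet winner and $b$ beats $c$. Also, $U$ arises from $\{abc,bca,cab\}$ by raising $a$. The rule is Condorcet-consistent or monotonic, so $a\in\mathcal E(U)$. Thus $a$ is a winner of every final that it reaches.

Up to order, the partitions of $U$ are
$$(U,\emptyset),\quad(\{abc\},\{bac,cab\}),\quad(\{cab\},S),\quad(\{bac\},T).$$
Under TP, $a$ reaches the final in the first two. We follow the two alternatives in (1).

**Case 1: $\mathcal E(S)=\{a,b\}$.** Under TE, the third partition makes $c$ the only finalist. Under TP, the third final contains $a$ and the fourth contains $b$. So $c$ is never the unique winner under TP.

**Case 2: $c\in\mathcal E(S)$ and $a,b\in\mathcal E(T)$.** Under TE, the fourth partition makes $b$ the only finalist. Under TP, the fourth final contains $a$, and by symmetry the third is $\{c\}$ or $\{a,b,c\}$. So $b$ is never the unique winner under TP.

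(2) We again have two cases.

**Case 1: $\mathcal E(T)=\{a\}$.** By (1), $\mathcal E(S)=\{a,b\}$. Let $V=S\cup\{acb,cab\}$. Both of these parts are tied, so this partition eliminates $a$ under TE.

In $V$, candidate $a$ beats $b$ and $c$. Moreover $\mathcal E(V)=\{a\}$, by Condorcet consistency or by two applications of Lemma 1(1). It therefore suffices to show that $a$ is a winner of some part of every partition.

This is clear if some part equals $S$ or $T$, is empty, or contains only votes ranking $a$ first. Up to exchanging $b$ and $c$, the only other partition has the part $\{abc,acb,cab\}$. There $a$ is the Condorcet winner, which settles rows 4–6. In row 7, $b$ loses this part because it is dominated, and $c$ loses by Lemma 1(1).

**Case 2: $\mathcal E(T)\ne\{a\}$.** By Lemma 1(3) we are in one of rows 4–6, so the rule is Condorcet-consistent. Let $V=\{abc,abc,bac,cab\}$, in which $a$ is the Condorcet winner. The partition $(S,T)$ eliminates $a$ under TE.

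Exactly half of the votes rank $a$ first. So $a$ is the majority winner of some part of every partition other than $(V,\emptyset)$ and $(S,T)$. In the first of these, $a$ wins the empty part. In the second, $a$ wins a part by (1). Hence under TP, $a$ always reaches the final and wins it uniquely.

(3) Use $(T,a)$. By Lemma 1(3), the partition $(T,\emptyset)$ makes $a$ the only finalist. The only other partition gives a tied final between $a$ and $c$. ∎

For candidate partitions we use the following construction. Start with an election in which $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$. Its *extension* adds a candidate $p$ immediately below $a$ in every vote. Then $p$ beats $b$, $c$ beats $p$, and $a$ dominates $p$. The restriction to $\{p,b,c\}$ is a renamed copy of the starting election.

**Lemma 4.**

1. *In rows 5–7, no CC-XC-TE type is contained in a CC-XC-TP type.*
2. *In rows 5–7, CC-PC-TP-NUW $\not\subseteq$ CC-RPC-TP-NUW.*
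3. *In rows 6 and 7, no CC-PC type is contained in a CC-RPC type.*

*Proof.* All these rules are Paretian.

(1) Use $(S,c)$. Under TE, the partition $(\{a,b\},\{c\})$ makes $c$ the only finalist. Under TP, at least one of $a$ and $b$ always reaches the final, and it dominates $c$.

(2) Extend a cyclic election that has $a$ among its winners, such as $\{abc,bca,cab\}$. The PC partition $(\{a,c\},\{p,b\})$ gives the final $\{p,b,c\}$, which $p$ wins.

Under RPC, $p$ is eliminated if its part contains $a$. There are four other possibilities for its part.

- If the part is $\{p,c\}$, then $p$ is eliminated.
- If the part is $\{p,b\}$, then the final is $\{p,c\}$.
- If the part is $\{p,b,c\}$, then $a$ is alone in its part and reaches the final.
- If the part is $\{p\}$, then $a$ wins $\{a,b,c\}$ and reaches the final under TP.

In each case $p$ loses.

(3) By cycle-breaking and neutrality, we may start with a cyclic election whose unique winner is $a$. The argument for part 2 now works under both TE and TP, and the PC partition makes $p$ the unique winner. ∎

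It remains to compare voter partitions with candidate partitions.

**Lemma 5.** *In rows 1 and 4–7, each PV type separates from each XC type with the same goal.*

*Proof.* **Rows 1 and 4–6.** Let $V=\{bac,bac,abc\}\cup\{cab,cab\}$. The two parts have Condorcet winners $b$ and $c$, and $b$ beats $c$ in $V$. So $(V,b)$ is in every CC-PV type, and $(V,a)$ is in every DC-PV type. But $a$ is the Condorcet winner of $V$, so it wins uniquely under every candidate partition.

**Row 7, constructive types.** Extend a cyclic election whose unique winner is $b$. The partition $(\{a,b,c\},\{p\})$ gives the final $\{b,p\}$, so $p$ succeeds in all eight CC-XC types.

Under PV, the dominated candidate $p$ loses every nonempty part. An empty part promotes nobody under TE. Under TP it promotes everybody, including $a$. So $p$ succeeds in no CC-PV type.

**Row 7, destructive types.** Let
$$Z=\{bac,bac,abc\}\cup\{cab,cab,acb\}.$$
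By Lemma 1(1), $a$ loses both displayed parts. So $(Z,a)$ is in every DC-PV type.

However, $Z$ arises from the collection of all six orders by raising $a$ in $bca$ and $cba$. Hence $\mathcal E(Z)=\{a\}$. Also, $a$ beats both $b$ and $c$. Thus $a$ uniquely wins on every subset containing it, and $(Z,a)$ is in no DC-XC type. ∎

**Lemma 6.** *The following hold in row 3.*

1. *CC-PV-TP-NUW $\not\subseteq$ CC-RPC-TE-NUW.*
2. *Neither CC-PV-∗-UW type is contained in a CC-XC-TP-UW type.*
3. *DC-PV-TP-NUW is contained in neither DC-XC-TP-NUW type.*

*Proof.* (1) Use $(Z,b)$. The displayed parts of $Z$ have majority winners $b$ and $c$, who tie in the final. Under RPC-TE, $a$ wins uniquely if both parts are nonempty. If one part is empty, then $b$ is eliminated, by symmetry between $b$ and $c$.

(2) Let $V=\{abc,abc,bac\}\cup\{cab,cba,bac\}$. The parts have majority winners $a$ and $c$, and $a$ beats $c$ in $V$. So $(V,a)$ is in both CC-PV-∗-UW types.

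Exchanging $a$ and $b$ preserves $V$, and $b$ beats $c$. Under a TP candidate partition, $b$ therefore reaches the final whenever $a$ does. By symmetry, $a$ is never the unique winner.

(3) Take each of the six orders once. The parts $\{bac,bca,abc\}$ and $\{cab,cba,acb\}$ have majority winners $b$ and $c$, so $a$ is eliminated. Under a TP candidate partition, everyone wins every election that is held. ∎

**Theorem 1.** *Fix a row of Table 1, and let $\mathcal E$ satisfy its axioms. Then every compatible pair that is not exempt in that row separates under $\mathcal E$. In particular, every regular, positively responsive rule separates at least 306 pairs.*

*Proof.* **Rows 0 and 1.** Row 0 is Fact 1. For row 1, add Lemmas 2(1) and 5.

**Row 2.** Let $\mathsf{All}$ be the rule under which everyone wins. Under $\mathsf{All}$, the answer to a control instance does not depend on its votes. Every regular rule agrees with $\mathsf{All}$ on instances that have no votes. So every pair separated by $\mathsf{All}$ is separated by $\mathcal E$.

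We compute the types of $\mathsf{All}$. Put $n=\|C\|$. Under TP, everyone reaches the final. Under TE, a subelection has a survivor exactly when it has one candidate. This gives the following answers in Group 5.

| Types | Answer is Yes |
|---|---|
| CC-PV-TP-NUW, CC-XC-∗-NUW | always |
| CC-PV-TE-∗, CC-PV-TP-UW, CC-XC-TP-UW | iff $n=1$ |
| CC-XC-TE-UW | iff $n\ne2$ |
| the three destructive TP-NUW types | never |
| the other nine destructive types | iff $n\ge2$ |

In Groups 1–4, the constructive NUW types always answer Yes, and the destructive NUW types never do. The destructive UW types answer Yes iff $n\ge2$. The constructive UW types answer Yes iff $n=1$, except that CC-DC-UW answers Yes iff $k\ge n-1$. So $\mathsf{All}$ collapses exactly the exempt pairs of row 2.

The rules of all remaining rows are regular. For them we need consider only pairs that are exempt in row 2.

**Row 3.** The 15 pairs exempt in row 2 but not in row 3 separate by Lemmas 2, 3(1), and 6.

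**Rows 4–7.** Lemma 2(1) handles the three pairs in Group 4. Lemma 5 separates the PV types from the XC types. Lemmas 2(2), 3(1), and 3(2) handle all remaining pairs of PV types except {DC-PV-TE-∗}. This leaves exactly the exempt pairs of row 4.

In rows 5–7, Lemmas 4(1) and 4(2) separate the five pairs exempt in row 4 but not in row 5. In rows 6 and 7, Lemma 4(3) separates the three remaining constructive pairs. In row 7, Lemma 3(3) separates {DC-PV-TE-∗}. ∎

The model allows inputs without votes, but rows 5–7 do not depend on them. In those rows the appeal to row 2 can be replaced by two observations. First, the tied election $(\{a,b\},\{ab,ba\})$ separates UW from NUW types with the same goal in Groups 1–4, when nothing may be added or deleted. It also separates the destructive TP-NUW types from the other destructive partition types. Second, in those rows $\mathcal E(U)=\{a\}$, so the instance $(U,c)$ of Lemma 3 separates CC-PV-TE-NUW from CC-PV-TP-NUW.

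### 3.2 Matching Collapses

Besides $\mathsf{All}$, we use the following rules.

- $\mathsf{Cond}$ elects the Condorcet winner if there is one, and otherwise nobody.
- $\mathsf{Maj}^+$ elects the majority winner if there is one, and otherwise everyone.
- $\mathsf{Cond}^+$ elects the Condorcet winner if there is one, and otherwise everyone.
- $\mathsf{Par}$ elects the Condorcet winner if there is one, and otherwise all undominated candidates.

They are rules of rows 1, 3, 4, and 5, respectively. For monotonicity, note that raising a candidate cannot turn anyone else into a majority or Condorcet winner.

The rules $\mathsf{Cond}^+$ and $\mathsf{Par}$ have the following property.

**(†)** If $(D,V)$ has no Condorcet winner, and a candidate $x$, inside or outside $D$, beats all of $\mathcal E(D,V)-\{x\}$, then $x$ beats all of $D-\{x\}$.

For $\mathsf{Cond}^+$ this is trivial. For $\mathsf{Par}$, every loser is dominated by some winner, and that winner is $x$ or is beaten by $x$. In particular, a unique winner under either rule is a Condorcet winner.

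Thus, under all four rules, a unique winner remains the unique winner on every subset containing it. This is Property Unique-$\alpha$, which Carleton et al. [4] use to obtain collapses. The next lemma is in the same spirit. The role of the partition $(C-\{p\},\{p\})$ in Condorcet elections is also known [2,7]. We prove the versions that we need.

**Lemma 7.**

1. *Under all four rules, each of the six DC-XC types other than DC-XC-TP-NUW consists of the instances in which $p$ is not the unique winner of $(C,V)$.*
2. *Under all four rules, {CC-XC-TE-UW} collapses. Under $\mathsf{Cond}^+$ and $\mathsf{Par}$, each CC-XC-TE-NUW type consists of the instances with no Condorcet winner other than $p$.*
3. *Under $\mathsf{Cond}^+$ and $\mathsf{Par}$, {CC-XC-TP-UW} collapses.*
4. *Under all four rules, {DC-PV-TE-∗} collapses.*

*Proof.* The claims are immediate for one candidate, so assume $\|C\|\ge2$.

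(1) A unique winner of $(C,V)$ wins uniquely under every candidate partition. If $p$ is not the unique winner, use $(C,\emptyset)$. Under TE this eliminates $p$. Under TP the finalists are $\mathcal E(C,V)$, and $p$ is not the unique winner among them. For $\mathsf{Par}$ this last assertion uses (†).

(2) The partition $(C-\{p\},\{p\})$ has the same final under PC and RPC. We show that if it fails, then every partition fails.

Suppose it fails in the UW model. Then $C-\{p\}$ has a unique winner $q$, and $p$ does not uniquely win $\{p,q\}$. By Unique-$\alpha$, $p$ uniquely wins no set containing $q$. So $p$ is eliminated if it shares a subelection with $q$. Otherwise $q$ reaches the final, and again $p$ fails.

Under $\mathsf{Cond}^+$ and $\mathsf{Par}$, the same partition fails in the NUW model exactly when $C-\{p\}$ has a Condorcet winner who beats $p$. That candidate is the Condorcet winner of $C$, so every partition then fails.

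(3) We show that both types are described by the following condition: either $p$ is the Condorcet winner, or some $D\subseteq C-\{p\}$ has a Condorcet winner $q$ such that $p$ beats $q$ and all of $C-D-\{p\}$. In the first case any partition succeeds. In the second, $(D,C-D)$ succeeds under both PC and RPC.

Conversely, take a successful partition. Then $p$ beats all other finalists. By (†), $p$ beats all other members of a part, unless that part holds a subelection with a Condorcet winner $q\ne p$. The part containing $p$ cannot be of this kind. If the other part is, then $q$ is a finalist, so $p$ beats $q$. The condition follows.

(4) Take an instance outside DC-PV-TE-NUW. Then $p$ reaches every final. The partition $(V,\emptyset)$ shows that $p$ uniquely wins $(C,V)$. By Unique-$\alpha$, it uniquely wins every final. ∎

For positive responsiveness we modify Black's rule [3]. Let $Q$ be the set of unbeaten candidates if there are any, and let $Q=C$ otherwise. The rule $\mathsf B$ elects the members of $Q$ with the highest Borda score $\beta(x)=\sum_{y\in C-\{x\}}m(x,y)$.

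**Lemma 8.** *The rule $\mathsf B$ is regular, Condorcet-consistent, and positively responsive. Under $\mathsf B$, the six DC-XC types other than DC-XC-TP-NUW collapse.*

*Proof.* The first two properties are immediate. Raising a winner $x$ strictly increases $\beta(x)$ and increases no other score. No other candidate becomes unbeaten, and $x$ stays unbeaten if it was. So the new $Q$ contains $x$ and is contained in the old $Q$. Hence $x$ becomes the unique winner.

We show that each of the six types consists of the instances in which $p$ is not a Condorcet winner. The partitions are those used for Schulze in [5]. A Condorcet winner wins uniquely under every candidate partition, so suppose that $p$ is not one.

If some $q$ beats $p$, the subelection $\{p,q\}$ eliminates $p$ under both TE and TP. Otherwise $p$ is unbeaten and ties some $q$. The subelection $\{p,q\}$ then still eliminates $p$ under TE.

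For TP, use $(C-\{q\},\{q\})$, and let $W$ be the winner set of the first part. Since $p$ is unbeaten, all members of $W$ are unbeaten in that part, so they tie one another. If $p\notin W$, we are done. Otherwise $p$ has Borda score $0$ in the final $W\cup\{q\}$.

If some $w\in W$ beats $q$, then $w$ is unbeaten in the final and has positive score. If none does, then $q$ is unbeaten there and has nonnegative score. In neither case is $p$ the unique winner. ∎

**Theorem 2.** *In each row of Table 1, every exempt pair collapses under some rule of that row. Hence the forced pairs are exactly the nonexempt ones. In every row except row 3, a single rule collapses all the exempt pairs.*

*Proof.* Fact 2 handles {DC-XC-TP-NUW} throughout.

**Row 0.** Use the rule under which nobody wins (cf. [4]). Every constructive type is empty, and every destructive type contains all instances.

**Row 1.** Since $\mathsf{Cond}$ never has two winners, UW agrees with NUW and TE agrees with TP. Lemmas 7(1) and 7(2) then identify PC with RPC.

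**Row 2.** Use $\mathsf{All}$, as computed in the proof of Theorem 1.

**Rows 4 and 5.** By Lemma 7, both $\mathsf{Par}$ and $\mathsf{Cond}^+$ collapse all blocks of row 5. Under $\mathsf{Cond}^+$, the CC-XC-TP-NUW types also consist of the instances with no Condorcet winner other than $p$, since on those instances $(C,\emptyset)$ succeeds. This gives the additional block of row 4.

**Row 3.** The rule $\mathsf{Cond}^+$ belongs to this row too. For the two additional blocks, use $\mathsf{Maj}^+$ and assume $\|C\|\ge2$. A majority winner of $V$ is a majority winner of at least one part of every voter partition. It therefore wins uniquely under every partition of voters or candidates.

If there is no majority winner other than $p$, then $p$ wins under the PV-TP partition $(V,\emptyset)$, the PC partition $(\emptyset,C)$, and the RPC-TP partition $(C,\emptyset)$. So the constructive block collapses.

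If $p$ is not the majority winner, then $(V,\emptyset)$ eliminates $p$ under TE and prevents it from winning uniquely under TP. With Lemma 7(1), this collapses the destructive block.

**Row 6.** Use $\mathsf B$ when the number of votes is odd and $\mathsf{Par}$ when it is even. This rule is regular, Paretian, and Condorcet-consistent. It is cycle-breaking by the nine-vote example in Lemma 1. Candidate partitions preserve the number of votes, so Lemmas 7(1) and 8 give the six-type collapse.

For {DC-PV-TE-∗}, the proof of Lemma 7(4) applies when $\|V\|$ is even, since it uses only elections whose votes are $V$ or $\emptyset$. When $\|V\|$ is odd, a TE final has at most two candidates and cannot be tied.

**Row 7.** Use $\mathsf B$ and Lemma 8. ∎

## 4 Conclusions and Future Work

We have determined exactly which separations follow from each set of axioms in Table 1. Under a regular, positively responsive rule, 306 pairs separate and the seven pairs of [8] collapse. Only nine pairs can depend on the rule. They are decided by which of DC-PC-TE-UW, DC-PC-TP-UW, and DC-RPC-TP-UW coincide.

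Theorems 1 and 2 concern equality of control types. It would be natural to determine, in the same exact sense, which containments the axioms exclude. We also do not know the exact set of separations forced by the majority criterion alone. The appendix settles the three Llull cases among the nine open cases of [5], but we do not claim a full classification for Copeland or Schulze.

## A Results for Concrete Voting Rules

For $\alpha\in[0,1]$, Copeland$^\alpha$ gives a candidate one point for each opponent it beats and $\alpha$ points for each it ties. The highest scores win [6]. Llull is Copeland$^1$, so its winners are the candidates with the fewest defeats.

For Schulze, draw an edge of weight $m(x,y)$ from $x$ to $y$ whenever $x$ beats $y$. The strength of a path is its least edge weight. Let $P(x,y)$ be the greatest strength of a path from $x$ to $y$, or $0$ if there is none. The relation $P(x,y)>P(y,x)$ is a strict partial order [12], and the winners are its maximal elements. In particular, a unique winner $x$ has $P(x,y)>P(y,x)$ for all $y\ne x$.

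These rules are regular and Condorcet-consistent. They are also Paretian. Suppose $x$ dominates $y$. Then $x$ beats $y$ and does at least as well against every other opponent, so it has the higher Copeland$^\alpha$ score. Under Schulze, $P(x,y)=\|V\|>P(y,x)$, because domination is acyclic. Thus all of them are rules of row 5.

Schulze, maximin, and Kemeny belong to row 6, as the nine-vote example in Lemma 1 shows them to be cycle-breaking. Black's rule and every scoring rule with strictly decreasing score vectors, such as Borda, belong to row 7.

The three open Llull questions of [5] ask whether CC-PC-TP-NUW is contained in CC-PC-TE-NUW, and whether DC-PV-TP-NUW is contained in each of the two DC-PV-TE types. All three answers are negative.

### A.1 Partitioning Candidates under Llull

**Theorem 3.** *Under Llull, CC-PC-TP-NUW and CC-PC-TE-NUW are incomparable.*

*Proof.* Lemma 4(1) gives one direction. For the other, take the 13 candidates consisting of $p$, $q$, three two-element sets $B,D,H$, and $R=\{r_i:i\in\mathbb Z_5\}$. The defeats are as follows, and all other pairs tie.

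| Candidate | Is beaten by |
|---|---|
| $p$ | $B\cup R\cup\{q\}$ |
| $q$ | $D$ |
| $r_i$ | $\{q,r_{i-1},r_{i-2}\}$ |
| each $d\in D$ | $B\cup\{r_0\}$ |
| each $h\in H$ | $D\cup R\cup\{q\}$ |
| each $b\in B$ | $H\cup R\cup\{q\}$ |

By McGarvey's theorem [11], every asymmetric relation on a finite set is the "beats" relation of some election. So suitable votes exist.

**Ties promote.** Let $C_1=\{q\}\cup R\cup D$. In this subelection each member of $D$ has one defeat, $q$ has two, and each member of $R$ has three. The final is therefore $\{p\}\cup B\cup D\cup H$. Everyone has two defeats there, so $p$ wins.

**Ties eliminate.** Suppose that some partition $(C_1,C_2)$ gives a final $K$ that $p$ wins.

No $r\in R$ lies in $K$. Indeed, $r$ and everyone who beats $r$ all beat $p$, so $r$ would have fewer defeats than $p$.

Nor does $q$ lie in $K$. If it did, $p$ would have $\|B\cap K\|+1$ defeats. So $q$ would need a defeat, and some $d\in D$ would lie in $K$. But $d$ would have only $\|B\cap K\|$ defeats.

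Thus $p$ has $j=\|B\cap K\|$ defeats, and every finalist has at least $j$. If $j\ge1$, applying this to a member of $B\cap K$ gives $\|H\cap K\|\ge j$. Applying it to a member of $H\cap K$ then gives
$$\|D\cap K\|\ge j.$$
This inequality also holds when $j=0$.

Now $C_1\supseteq C-K\supseteq\{q\}\cup R$. In the subelection on $C_1$:

- every candidate outside $D\cup\{q\}$ has at least three defeats;
- every member of $D$ has at least $3-j$ defeats;
- $q$ has $\|D\cap C_1\|\le2$ defeats.

If nobody survives, then $C_1=C-K$, and $q$ has at most $2-j$ defeats. So $q$ is the unique winner, a contradiction. If a candidate $x$ survives, then $x\in K$ and $C_1=(C-K)\cup\{x\}$, and $q$ has at most $3-j$ defeats. So $q$ is a winner, which contradicts $x$ being the unique winner. ∎

### A.2 Partitioning Voters under Copeland$^\alpha$ and Schulze

**Theorem 4.** *Under Schulze, and under Copeland$^\alpha$ for every $\alpha\in[0,1]$, each DC-PV-TP type is incomparable with each DC-PV-TE type.*

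*Proof.* By Lemma 3(2), it suffices to give an instance in DC-PV-TP-NUW but not in DC-PV-TE-UW. One instance will serve for all these rules.

The candidates are $p,q,q',s,s'$ and the members of $R=R_1\cup R_2\cup R_3$, where the $R_i$ are disjoint copies of $\mathbb Z_{53}$. There are 53 votes, indexed by $t\in\mathbb Z_{53}$. Vote $t$ orders each $R_i$ as $t>t+1>\dots>t-1$. Where several sets $R_i$ are listed together, they appear in order of index.

| Kind | Number of votes | Ranking |
|---|---|---|
| $A$ | 2 | $s>q>q'>p>s'>R$ |
| $A'$ | 2 | $s'>q'>q>p>s>R$ |
| $M_i$, for $i=1,2,3$ | 8 each | $R_i>s>s'>q>q'>p>R-R_i$ |
| $F$ | 25 | $p>R>s>s'>q>q'$ |

In the whole election, $q$ and $q'$ beat $p$ by margin 3. Candidate $p$ beats $s$ and $s'$ by margin 1, and it beats all of $R$. Candidate $s$ beats $s'$, $q$, and $q'$.

For $V'\subseteq V$, let $\delta(V')$ be the number of its votes not of kind $F$ minus the number of kind $F$. Thus $\delta(V)=3$.

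**Claim 1.** *If $\delta(V')\le3$ and $V'$ has at least 12 votes of the kinds $M_i$, then $p$ uniquely wins $(C,V')$.*

In $V'$, every margin against $p$ is at most 3. For each $i$, at least four votes are of a kind $M_j$ with $j\ne i$. These votes and the $F$ votes rank $p$ above $R_i$. So $p$ beats every member of $R$ by at least $8-\delta(V')\ge5$.

For some $i$, at least four votes are of kind $M_i$. By the same count, every member of that $R_i$ beats each of $s,s',q,q'$ by at least 5. Hence $P(p,y)\ge5>P(y,p)$ for all $y\ne p$. This proves the claim for Schulze.

Under Copeland$^\alpha$, $p$ beats all but at most four opponents. So it suffices to find five defeats for every other candidate. Each of $s,s',q,q'$ is beaten by all of some $R_i$. A candidate $x$ in any $R_j$ is beaten by $p$. For $1\le k\le4$, it is also beaten by $x-k\in R_j$, because only the $k$ votes indexed $x-k+1,\dots,x$ rank $x$ above $x-k$, while $\|V'\|\ge12$. This proves Claim 1.

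**Claim 2.** *Neither $q$ nor $q'$ uniquely wins $(C,V')$ for any $V'\subseteq V$.*

Let $V'$ have $i$ votes of kind $A$, $j$ of kind $A'$, and $\ell$ others. Candidates $q$ and $q'$ are adjacent in every vote, so they have equal margins against everyone else. If $i=j$ and $\ell=0$, they also tie each other, and neither wins uniquely.

Otherwise, put $\mu=|i-j|+\ell>0$. Let $x=s$ if $i\ge j$, and let $x=s'$ otherwise. Then $x$ beats both $q$ and $q'$ by margin $\mu$. We treat $q$. The argument for $q'$ is identical.

Since $x$ is first in $\max(i,j)$ votes, every margin against $x$ is at most $\ell-|i-j|\le\mu$. Thus $P(q,x)\le\mu\le P(x,q)$, and $q$ is not the unique Schulze winner.

For $y\notin\{p,q,q',x\}$, every vote that ranks $q$ above $y$ also ranks $x$ above $y$. So $x$ earns at least as many Copeland$^\alpha$ points from these candidates as $q$ does. Within $\{p,q,q',x\}$, candidate $x$ earns at least two points and $q$ earns at most two. This proves Claim 2.

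**Ties eliminate.** Consider any partition. If a part has $\delta<0$, then $p$ is its majority winner. Otherwise both parts have $0\le\delta\le3$, and one of them has at least 12 of the 24 votes of the kinds $M_i$. Claim 1 applies to that part. So $p$ always reaches the final.

By Claim 2, the other finalist, if any, is neither $q$ nor $q'$, so $p$ beats it. Hence $(C,V,p)$ is not in DC-PV-TE-UW.

**Ties promote.** Let $V_1$ consist of one $A$ vote and one $A'$ vote. By Claim 1, $p$ uniquely wins the other part.

In $V_1$, the candidates $p,q,q',s,s'$ beat all of $R$. Among these five, $q$ and $q'$ beat $p$, and all other pairs tie. Ignoring the points earned from $R$, the Copeland$^\alpha$ scores are $1+3\alpha$ for $q$ and $q'$, $4\alpha$ for $s$ and $s'$, and $2\alpha$ for $p$.

- If $\alpha<1$, the final is $\{p,q,q'\}$, and $p$ is beaten by both opponents.
- If $\alpha=1$, the final is $\{p,q,q',s,s'\}$. There $p$ has two points and $s$ has three.
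- Under Schulze, the winners of $V_1$ are the four unbeaten candidates $q,q',s,s'$. Every edge leaving $p$ in the final has weight 1, so $P(p,q)\le1<3\le P(q,p)$.

In each case $p$ loses. Hence $(C,V,p)$ is in DC-PV-TP-NUW. ∎
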